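# Removing Hidden Confounders Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional regression is usually corrected for hidden confounding by removing leading principal components or shrinking leading singular values. The guarantees for these methods need the confounders to stand out in the spectrum. With $n$ samples and $p\ge n$ covariates, this requires their strength to exceed $\sqrt{p/n}$. We determine what is possible at every strength. For $q$ dense confounders of strengths $\lambda_1,\dots,\lambda_q$, independent covariate noise and sparse direct effects, the minimax error for a treatment coefficient is, up to constants,
$$\min\Big\{1,\ \frac1{\sqrt n}\prod_{l=1}^q\Big(1+\frac{p}{n\lambda_l^2}\Big)\Big\}.$$
For equal strengths $\lambda$, consistent estimation is therefore possible exactly when $\lambda\gg n^{-1/(4q)}\sqrt{p/n}$, polynomially below the spectral threshold. The estimator extrapolates $2q+1$ ridge fits, runs in polynomial time and needs no knowledge of the strengths. We also find the minimax rate under arbitrarily correlated Gaussian noise when there are no direct effects.

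## 1 Introduction

An unobserved variable that affects both a treatment and an outcome biases the regression of one on the other. Such a variable often leaves a small trace in each of many measured covariates. The usual remedy is to locate that trace in the top of the spectrum of the covariate matrix and remove it.

This remedy has a hard limit. Call the eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ that the confounders contribute to the covariance their *strengths*. With unit noise and $p$ proportional to $n$, the leading principal components are asymptotically orthogonal to any confounder of strength below $\sqrt{p/n}$ (Baik et al., 2005; Paul, 2007; Onatski, 2012). Such a confounder can still cause a bias of constant size. We ask whether that bias can be removed, and at what rate. We have not seen this posed as a formal conjecture, but to our knowledge the answer was unknown even for one confounder and white Gaussian noise.

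**Applied motivation.** Principal component adjustment is standard for ancestry in genetic association studies (Price et al., 2006), and the threshold is a recognised limit on detecting population structure (Patterson et al., 2006). In econometrics the same difficulty is called the weak factor problem. In both fields it matters whether the threshold limits one method or all methods.

**Learning theory motivation.** One line of work recovers the latent variables and then adjusts for them (Bai and Ng, 2006, 2023; Kallus et al., 2018; Agarwal and Singh, 2021). Spectral deconfounding instead shrinks the large singular values and runs the Lasso (Ćevid et al., 2020; Guo et al., 2022; Wang and Shah, 2025). In our notation, the main theorem of Ćevid et al. takes $\lambda_q\gtrsim p$, and the conditions of Guo et al. imply $\lambda_q\gg p/n$. Proxy methods avoid recovering the confounder, but start from a given set of informative proxies (Kuroki and Pearl, 2014; Miao et al., 2018). Other work detects confounding from the position of the regression vector relative to the spectrum (Janzing and Schölkopf, 2018; Liu and Chan, 2018). We know of no result in these lines that removes a constant bias when $p\ge n$ and $\lambda_q=o(\sqrt{p/n})$.

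**Random matrix motivation.** A low-rank perturbation that creates no outlying eigenvalue still changes the resolvent in the directions correlated with it. The Woodbury identity quantifies this (Couillet and Liao, 2022). Flynn and Granziol (2025) carry out the calculation for ridge regression with Gaussian noise and a rank-one perturbation correlated with the labels. We need a finite-sample version that is uniform in the strengths and in $p/n$. Kong and Valiant (2018) established a related phenomenon: explained variance can be estimated from too few samples to learn a predictor.

## 2 Contributions and results in brief

> **Takeaway I: The spectral threshold does not limit deconfounding.** The rate $n^{-1/2}$ holds at any constant fraction of the threshold, and consistency holds polynomially below it.

> **Takeaway II: Weak confounders have multiplicative costs.** A confounder of strength $\lambda$ multiplies the minimax error by $1+p/(n\lambda^2)$.

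**Framework and scope.** We study a linear model with a fixed number of confounders. Their strengths may have entirely different orders of magnitude. The treatment and confounders may be discrete, and the noise variances are unknown. Section 3 gives the model and estimator, Section 4 the results, and Section 5 an outline of the argument. Complete proofs are in the Appendix.

**Upper bound.** As a function of the effective penalty, the residual variance of ridge regression is close to a rational function of degree $q$. The deconfounded variance is its value at a point outside the range that we fit. We extrapolate to that point by minimising a quadratic in $q$ variables.

**Lower bound.** We construct a path of models along which the treatment coefficient moves at constant speed while the law of the data moves slowly. The resulting bound matches the upper bound for every profile of strengths, with no logarithmic gap.

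**Removal without recovery.** In the new consistency regime, the covariates can carry vanishing information about any individual's confounder.

## 3 Model and assumptions

Fix $q\ge1$ and $K\ge8$. We observe $n$ independent copies of a treatment $D$, an outcome $Y$ and covariates $x\in\mathbb R^p$, where
$$x=\Gamma h+e,\qquad D=a^\top h+\beta_D^\top x+u,\qquad Y=\theta D+b^\top h+\beta_Y^\top x+\nu. \tag{1}$$
The confounder $h\in\mathbb R^q$ is hidden, and the target is $\theta$. The matrix $\Gamma$ has rank $q$ and rows $\gamma_j^\top$. Its leverages are $\pi_j=\gamma_j^\top(\Gamma^\top\Gamma)^{-1}\gamma_j$, and they sum to $q$.

**Assumption 3.1 (Latent variables).** The coordinates of $(h,u,\nu)$ are centred and uncorrelated, and $\operatorname{Cov}(h)=I$. Every linear combination $\xi$ of them satisfies $\mathbb E\xi^4\le K(\mathbb E\xi^2)^2$. The noise $e$ is independent of $(h,u,\nu)$. Also $\operatorname{Var}D,\operatorname{Var}Y\le K$ and $\operatorname{Var}u\ge1/K$.

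**Assumption 3.2 (Covariates).** One of the following holds.

- **(I) Independent noise.** The $e_j$ are independent and centred, with $\|e_j\|_{\psi_2}\le K$ and variances $\sigma_j^2\in[1/K,K]$. The confounding is dense: $\max_j\pi_j\le K\log p/p$. The vectors $\beta_D,\beta_Y$ are supported on an unknown set $J$ with $|J|\le\sqrt n/\log p$.
- **(C) Correlated noise.** The noise is $N(0,\Sigma)$ with $\Sigma$ unknown and $\|\Sigma\|\le K$, and $\beta_D=\beta_Y=0$.

**Assumption 3.3 (Dimension).** $n\le p\le e^{\sqrt n}$.

For $\lambda_1\ge\dots\ge\lambda_q>0$, let $\mathcal P_I(\lambda)$ and $\mathcal P_C(\lambda)$ be the models of each type in which the $l$-th largest eigenvalue of $\Gamma^\top\Gamma$ is at least $\lambda_l$ for every $l$.

**Estimator.** Replace disjoint pairs of observations by their differences divided by $\sqrt2$. This preserves covariances and makes the noise symmetric. Form two batches of $m=\lfloor n/4\rfloor$ rows, and put $\tau=\sqrt{p/m}$. For a matrix $X$ with $m$ rows and a ridge penalty $z$, define
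$$Q=(XX^\top/m+zI)^{-1},\qquad \kappa=\frac m{\operatorname{tr}Q},\qquad \langle v,v'\rangle=\frac{v^\top Qv'}{\operatorname{tr}Q}. \tag{2}$$
We use the following penalties, which may be negative:
$$z_k=\tau\big(L_1k-\lfloor\lambda_{\min}(XX^\top/m)/\tau\rfloor\big),\qquad k=1,\dots,2q+1. \tag{3}$$
Here and below $L_1,L_2,L_3$ are large constants. We write $X_j$ for column $j$ of $X$, and $\mathbf w$ for the vector of samples of a variable $w$. For each $w\in\{D,\,Y+D,\,Y-D\}$, do the following.

1. **Screen, on the first batch.** Take $z=z_1$, and let $\langle\cdot,\cdot\rangle_j$ be the form (2) with column $j$ deleted. Let $\hat\sigma_j^2$ be $\langle X_j,X_j\rangle_j$ clipped to $[1/K,K]$. Put $\tilde\beta_j=\langle X_j,\mathbf w\rangle_j/\langle X_j,X_j\rangle_j$. Set $\hat\beta_j=\tilde\beta_j$ if $|\tilde\beta_j|>L_2\sqrt{\log p/n}$, and $\hat\beta_j=0$ otherwise.

2. **Fit, on the second batch.** Put $\tilde w=w-\hat\beta^\top x$, and then divide each column $j$ by $\hat\sigma_j$. At each penalty $z_k$ for this rescaled matrix, record $\hat f_k=\langle\tilde{\mathbf w},\tilde{\mathbf w}\rangle$ and $s_k=\kappa+1$.

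3. **Extrapolate.** With $\varepsilon=L_3/\sqrt n$ and $\ell_k=\prod_{k'\ne k}(1-s_k/s_{k'})^{-1}$, set
$$\hat c(w)=\inf_{\deg P\le q,\ P(0)=1}\ \sum_{k=1}^{2q+1}\big(\ell_k\hat f_k+\varepsilon|\ell_k|\big)P(-s_k)^2, \tag{4}$$
where $P$ ranges over real polynomials.

The estimator is
$$\hat\theta_I=\frac{\hat c(Y+D)-\hat c(Y-D)}{4\,\hat c(D)},$$
clipped to $[-K,K]$, and set to zero if any step is undefined. The estimator $\hat\theta_C$ skips the screening step and uses $\hat\beta=0$, $\hat\sigma_j=1$ and $s_k=\kappa$. Both run in polynomial time.

## 4 Main result

Define
$$\psi=\frac1{\sqrt n}\prod_{l=1}^q\Big(1+\frac p{n\lambda_l^2}\Big),\qquad \psi_I=\min\{1,\psi\},\qquad \psi_C=\min\Big\{1,\ \psi+\frac1{\lambda_q}\Big\}.$$

**Theorem 4.1 (Minimax rate at every strength).** Fix $\delta\in(0,1)$. There are constants $L_1,L_2,L_3,C,n_0$, depending only on $(q,K,\delta)$, with the following property. For $n\ge n_0$, any $p$ satisfying Assumption 3.3, any $\lambda$, and $\star\in\{I,C\}$,
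$$\sup_{\mathcal P_\star(\lambda)}\mathbb P\big(|\hat\theta_\star-\theta|>C\psi_\star\big)\le\delta,
\qquad
\inf_{\tilde\theta}\ \sup_{\mathcal P_\star(\lambda)}\mathbb P\big(|\tilde\theta-\theta|\ge\psi_\star/C\big)\ge\frac13 .$$
The infimum is over all estimators.

**Remark 4.2 (Thresholds).** In case (I) with equal strengths $\lambda$, there are three regimes.

| Strength | Minimax error |
|---|---|
| $\lambda\gtrsim\sqrt{p/n}$ | $n^{-1/2}$ |
| $n^{-1/(4q)}\sqrt{p/n}\ll\lambda\ll\sqrt{p/n}$ | $n^{-1/2}\big(p/(n\lambda^2)\big)^q\to0$ |
| $\lambda\lesssim n^{-1/(4q)}\sqrt{p/n}$ | constant |

For example, with $p=n$ and one confounder, principal components need $\lambda>1$, while the true limit is $n^{-1/4}$.

**Remark 4.3 (What must be known).** The estimators do not use $\lambda$. The lower bound $\psi_I$ already holds for Gaussian data with known white noise and no direct effects.

**Proposition 4.4 (The confounder cannot be recovered).** In (1), let $e\sim N(0,I)$ and $\beta_D=\beta_Y=0$. Draw the rows of $\Gamma$ independently from $N(0,\operatorname{diag}(\lambda)/p)$, and keep the other parameters fixed. Under Assumption 3.1, the confounder $h^{(1)}$ of the first observation satisfies the mutual information bound
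$$I\big(h^{(1)};\ \text{all data}\ \big|\ D^{(1)},Y^{(1)}\big)\le C\,n\lambda_1^2/p .$$

This random model lies in $\mathcal P_I(\lambda/2)$ with probability tending to one, as checked in Appendix A.4. In the middle regime of the table, the information and the estimation error therefore both tend to zero.

## 5 Proof sketch

**Methods.** Extrapolating to a noise-free setting is the principle of SIMEX (Cook and Stefanski, 1994). Here the ridge penalty takes the place of added noise. The minimisation (4) is a regularised Christoffel function, the classical bound on the mass that a measure can place at a point (Akhiezer, 1965). The lower bound represents a score using the latent variables, as in Louis (1982), and exploits the fact that this representation is not unique. Sohn and Wein (2025) use a similar freedom to prove low-degree lower bounds.

**Step 1: Reduction to a variance.** Let $c(w)$ be the variance of $w$ left after linear projection on $(h,x)$. Then $c(D)=\operatorname{Var}u$ and $c(Y\pm D)=(\theta\pm1)^2\operatorname{Var}u+\operatorname{Var}\nu$. Hence
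$$\theta=\frac{c(Y+D)-c(Y-D)}{4c(D)}. \tag{5}$$

**Step 2: The ridge path.** For white noise and no direct effects, the Woodbury identity gives
$$\hat f_k=F(s_k)+O_P(n^{-1/2}),\qquad F(s)=c(w)+\sum_l\frac{\omega_l}{1+\lambda_l/s},\qquad\omega_l\ge0.$$
We observe $F$ at points $s\asymp\sqrt{p/n}$ and want $F(0+)$.

**Step 3: Extrapolation.** Since $\omega_l\ge0$, every polynomial in (4) gives an upper bound on $c(w)$. The choice $P(t)=\prod_l(1-t/\lambda_l)$ cancels all the confounders. It amplifies the error by about $\prod_l(1+s_k/\lambda_l)^2$, which gives the rate.

**Step 4: A hard path.** Suppose all the confounders are weak. We move the parameters so that $F$ changes at rate $\prod_l(1+s/\lambda_l)^{-2}$. This equals $1$ at $s=0$ and is of order $1/(\sqrt n\,\psi)$ at $s\asymp\sqrt{p/n}$.

**Step 5: Indistinguishability.** With Gaussian loadings, the characteristic function of the whole data set is explicit, and the same function $F$ appears in it. We represent its derivative along the path by a Hermite polynomial of $L^2$ norm $O(1+1/\psi)$. This bounds the total variation distance.

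## 6 Discussion

Principal components use the covariates alone. But a confounder that causes bias is correlated with the treatment, so the treatment supplies a direction in sample space along which to examine the covariates. Quadratic forms in that direction can be measured to accuracy $n^{-1/2}$. This reveals a confounder even when it creates no outlying eigenvalue.

The exponent in the rate has a simple explanation. The function $F$ has $q$ unknown weights and $q$ unknown poles, so the first $2q$ nonconstant terms of its expansion in $1/s$ are needed to determine it. For comparable weak strengths, the last of these has size $(\lambda/\sqrt{p/n})^{2q}$, and it must exceed $n^{-1/2}$. As $q$ increases, the exponent $1/(4q)$ of the gain over the spectral threshold tends to zero.

The extra term $1/\lambda_q$ in case (C) comes from non-identifiability. With unrestricted noise correlations, part of a factor can be reassigned to the noise without changing the law of the data.

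## 7 Limitations

The model is linear, $q$ is fixed, and $p\ge n$. Case (I) allows direct effects and case (C) allows correlated noise, but neither allows both. Guo et al. (2022) allow both for strong confounders and prove asymptotic normality, so our theorem does not subsume theirs. We obtain rates but no limiting distribution. The tuning constants are not optimised, and we report no experiments.

## 8 Conclusion

We have determined the minimax rate for a treatment coefficient under hidden confounders of arbitrary strengths, and attained it with an estimator built from ridge fits. The scale $\sqrt{p/n}$ marks the end of the parametric rate, but consistent estimation continues polynomially below it. Efficient constants and a growing number of confounders remain open.

## A Appendix

### A.1 Notation and lemmas

Throughout, $n$ is large and $C$ denotes constants independent of $n$, $p$ and the model. Statements with $O_P$ or "with high probability" (probability $1-o(1)$) are uniform over the model class.

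We use two standard inequalities (Vershynin, 2018, Theorems 2.6.3 and 6.2.1). If $\xi$ has independent centred coordinates of bounded $\psi_2$ norm, then for fixed $v$ and $A$,
$$\mathbb P(|v^\top\xi|>t\|v\|)\le2e^{-t^2/C},\qquad
\mathbb P(|\xi^\top A\xi-\mathbb E\xi^\top A\xi|>t)\le2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big). \tag{6}$$
For i.i.d. centred pairs $(\xi_i,\xi'_i)$ with bounded fourth moments, direct expansion gives
$$\mathbb E\,\xi^\top A\xi'=\mathbb E[\xi_1\xi_1']\operatorname{tr}A,\qquad\operatorname{Var}(\xi^\top A\xi')\le C\|A\|_F^2. \tag{7}$$

**Lemma A.1 (Ridge path).** Let $X=H\Gamma^\top+E$ have $m$ i.i.d. rows distributed as $\Gamma h+e$ and at most $p$ columns, with $\Gamma$ of rank $q$. Suppose $e$ has independent symmetric coordinates of $\psi_2$ norm at most $K'$. Put $\Sigma=\operatorname{Cov}(e)$ and $\mu=\operatorname{tr}\Sigma/m$. There is $C_0=C_0(q,K')\ge1$ such that the following holds for each fixed $z$ with $4C_0\tau\le\mu+z\le L\tau$. Other constants may depend on $(q,K',L)$.

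(a) There is an event $\mathcal G$ of probability at least $1-3e^{-m}$, determined by $E$ and not depending on $z$, on which
$$|\lambda_{\min}(XX^\top/m)-\mu|\le2C_0\tau,\qquad 0\prec Q\preceq I/\tau,\qquad|\kappa-\mu-z|\le2C_0\tau,$$
and $\langle H\alpha,H\alpha\rangle\le2\kappa\,\alpha^\top(\Gamma^\top\Gamma)^{-1}\alpha$ for all $\alpha\in\mathbb R^q$.

(b) Let $w=\alpha^\top h+g$. Suppose $(h,g)$ is centred and independent of $e$, with $\operatorname{Cov}(h)=I$ and $\mathbb E[gh]=0$. Suppose its linear combinations satisfy $\mathbb E\xi^4\le K'(\mathbb E\xi^2)^2$. Put
$$\Psi=\big(I+\Gamma^\top(\Sigma+\kappa I)^{-1}\Gamma\big)^{-1},\qquad f(w)=\operatorname{Var}g+\alpha^\top\Psi\alpha .$$
Then there is a random $\Delta\in[0,1]$ with $\mathbb E\Delta^2\le C/m$ such that $|\langle\mathbf w,\mathbf w\rangle-f(w)|\le\Delta f(w)$ whenever $\Delta<1$.

**Lemma A.2 (Extrapolation).** Let $\varrho$ be a finite positive measure on $[0,\infty)$, and put $F(s)=\int(1+t/s)^{-1}d\varrho(t)$. Suppose the $s_k$ are distinct and positive, and $|\hat f_k-F(s_k)|\le\varepsilon$ for all $k$. Then, for every $P$ allowed in (4),
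$$\varrho(\{0\})\le\hat c\le\int P^2d\varrho+2\varepsilon\sum_k|\ell_k|P(-s_k)^2 .$$

**Lemma A.3 (Hermite matrices).** Let $E$ be an $n\times p$ standard Gaussian matrix. Expand each entry of $(EE^\top/p)^k$ into monomials, and replace each power $E_{ij}^d$ by the monic Hermite polynomial $\mathrm{He}_d(E_{ij})$. The resulting symmetric matrix $\mathcal W_k$ satisfies, for every $T\in\mathbb R^{n\times p}$,
$$\mathbb E\big[\mathcal W_ke^{\mathrm i\operatorname{tr}(T^\top E)}\big]=(-TT^\top/p)^ke^{-\|T\|_F^2/2}.$$
Moreover,
$$\mathbb E\|\mathcal W_k\|_F^2\le(2k)!\,n(n/p)^k,\qquad\mathbb E(\operatorname{tr}\mathcal W_k)^2\le(2k)!\,(n/p)^k .$$

### A.2 Proof of Proposition 4.4

Let $O$ consist of observations $2,\dots,n$ together with their confounders, collected in a matrix $H'$. Since $O$ is independent of $(h^{(1)},D^{(1)},Y^{(1)})$, the information is at most
$$I\big(h^{(1)};x^{(1)}\mid D^{(1)},Y^{(1)},O\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x^{(1)}\mid h^{(1)},O)\,\big\|\,N(0,I)\big).$$
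Put $A=\operatorname{diag}(\lambda)/p$. Given $O$, the rows of $\Gamma$ are independent Gaussians with a common covariance at most $A$. Let $\bar\Gamma$ be their conditional mean. The conditional law of $x^{(1)}$ is then $N(\bar\Gamma h^{(1)},(1+v)I)$ with $0\le v\le\lambda_1\|h^{(1)}\|^2/p$. Its divergence from $N(0,I)$ is at most $\frac12\|\bar\Gamma h^{(1)}\|^2+pv^2/4$.

Given $H'$, each row of $\bar\Gamma$ is centred with covariance
$$AH'^\top(H'AH'^\top+I)^{-1}H'A\preceq AH'^\top H'A.$$
Hence $\mathbb E\|\bar\Gamma h^{(1)}\|^2\le np\operatorname{tr}A^2\le qn\lambda_1^2/p$. Also $\mathbb E[pv^2]\le C\lambda_1^2/p$. ∎

### A.3 Proof of Theorem 4.1: upper bound

Differencing preserves the assumptions, up to constants in the $\psi_2$ bound. Each response can be written
$$w=\alpha^\top h+\beta^\top e+g,$$
where $\beta$ is supported on $J$ (and is zero in case (C)), and $g$ is $u$ or $(\theta\pm1)u+\nu$. The three terms are uncorrelated, so $\|\alpha\|$, $\|\beta\|$ and $c(w)=\operatorname{Var}g$ are bounded. Also $\theta^2\operatorname{Var}u\le\operatorname{Var}Y$, so $|\theta|\le K$.

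It suffices to prove that, with probability at least $1-\delta$, all three responses satisfy
$$0\le\hat c(w)-c(w)\le C\psi, \tag{8}$$
with an extra $C/\lambda_q$ on the right in case (C). Indeed, then $\hat c(D)\ge1/K$, and (5) and clipping give the theorem.

**The penalties.** Lemma A.1 will be applied with $K'$ depending only on $K$. Take $L_1=100C_0$ and $L=(2q+2)L_1$. By part (a), with high probability
$$|\mu+z_k-L_1k\tau|\le(2C_0+1)\tau.$$
Deleting at most $\sqrt n$ columns changes $\mu$ by $O(n^{-1/2})$, so these penalties are admissible for every submatrix used below.

Because of the rounding in (3), the $z_k$ then lie in a deterministic set of bounded size. For the second batch this holds conditionally on the first. We may therefore prove each estimate for a fixed $z$ and take a union bound.

Part (a) also gives $|s_k-L_1k\tau|\le L_1\tau/4$. Thus the $s_k$ are distinct, $s_k\le C\tau$ and $|\ell_k|\le C$.

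**Case (I): screening.** We use $\gamma_j\gamma_j^\top\preceq\pi_j\Gamma^\top\Gamma$ and the following consequences of the assumptions:
$$\tau\pi_j\le\frac{C\log p}n\le\frac C{\sqrt n},\qquad\tau\sum_{j\in J}\pi_j\le\frac C{\sqrt n}. \tag{9}$$
In particular, deleting one row of $\Gamma$, or all the rows in $J$, leaves a Gram matrix at least $\frac12\Gamma^\top\Gamma$.

Let $\mathcal G_j$ be the event of Lemma A.1(a) with column $j$ deleted. All the $\mathcal G_j$ hold with high probability. The matrix of the form $\langle\cdot,\cdot\rangle_j$ does not depend on the noise column $E_j$. On $\mathcal G_j$ it is positive definite, with trace $1$ and norm at most $C/m$, and
$$\langle H\gamma_j,H\gamma_j\rangle_j\le C\tau\pi_j. \tag{10}$$
Expand $X_j=H\gamma_j+E_j$ and integrate over $E_j$ using (7). This gives
$$\mathbb E\big[1_{\mathcal G_j}|\langle X_j,X_j\rangle_j-\sigma_j^2|\big]\le C/\sqrt n.$$
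Since $\sum_j\pi_j=q$,
$$\sum_j\pi_j|\hat\sigma_j^2-\sigma_j^2|=O_P(n^{-1/2}). \tag{11}$$

By (6), (10) and a union bound, $1/C\le\langle X_j,X_j\rangle_j\le C$ for all $j$ with high probability. Chebyshev's inequality gives $\|\mathbf w\|^2\le Cm$ with high probability. So the vectors $\mathbf w_j=\mathbf w-\beta_jX_j$ all satisfy $\langle\mathbf w_j,\mathbf w_j\rangle_j\le C$.

The vector $\mathbf w_j$ does not depend on $E_j$. By (6), on $\mathcal G_j$ and outside an event of probability $p^{-2}$,
$$|\langle E_j,\mathbf w_j\rangle_j|\le C\sqrt{\log p/n}\ \langle\mathbf w_j,\mathbf w_j\rangle_j^{1/2}.$$
By Cauchy–Schwarz, (9) and (10), the same bound holds for $\langle H\gamma_j,\mathbf w_j\rangle_j$. Since $\tilde\beta_j-\beta_j=\langle X_j,\mathbf w_j\rangle_j/\langle X_j,X_j\rangle_j$, we get $\|\tilde\beta-\beta\|_\infty\le L_2\sqrt{\log p/n}$ for a large enough constant $L_2$. Hence, with high probability,
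$$\operatorname{supp}\hat\beta\subseteq J,\qquad\|\hat\beta-\beta\|^2\le C|J|\log p/n\le C/\sqrt n. \tag{12}$$

**Case (I): the ridge path.** Condition on a first batch satisfying (12). Then $\tilde w=\tilde\alpha^\top h+\tilde g$, where $\tilde\alpha=\alpha-\Gamma^\top\hat\beta$ and $\tilde g=g+(\beta-\hat\beta)^\top e$. Moreover,
$$0\le\operatorname{Var}\tilde g-c(w)\le C/\sqrt n. \tag{13}$$

A superscript $\circ$ will refer to the rescaled matrix with the columns in $J$ deleted. Its noise is independent of $(h,u,\nu,(e_j)_{j\in J})$, so Lemma A.1(b) applies to any linear combination of these variables. The relevant matrix is
$$\Psi=\Big(I+\sum_{j\notin J}\frac{\gamma_j\gamma_j^\top}{\sigma_j^2+\kappa^\circ\hat\sigma_j^2}\Big)^{-1}.$$
With high probability $\Psi\preceq I$ and $\Psi\preceq C\tau(\Gamma^\top\Gamma)^{-1}$. Thus $\gamma_j^\top\Psi\gamma_j\le C\tau\pi_j$, and by (9),
$$\tilde\alpha^\top\Psi\tilde\alpha\le2\|\alpha\|^2+2\|\hat\beta\|^2\sum_{j\in J}\gamma_j^\top\Psi\gamma_j\le C .$$

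Define
$$\Lambda=\sum_{j\notin J}\frac{\gamma_j\gamma_j^\top}{\hat\sigma_j^2}\succeq\frac{\Gamma^\top\Gamma}{2K},\qquad F(s)=\operatorname{Var}\tilde g+\tilde\alpha^\top(I+\Lambda/s)^{-1}\tilde\alpha .$$
Comparing the coefficients of each $\gamma_j\gamma_j^\top$ gives
$$\pm\Big(\Psi^{-1}-I-\frac\Lambda{1+\kappa^\circ}\Big)\preceq C\Big(\sum_j\pi_j|\hat\sigma_j^2-\sigma_j^2|\Big)\frac\Lambda{1+\kappa^\circ}.$$
By (11) and Lemma A.1(b),
$$\langle\tilde{\mathbf w},\tilde{\mathbf w}\rangle^\circ=F(1+\kappa^\circ)+O_P(n^{-1/2}), \tag{14}$$
and both sides are $O_P(1)$.

We now restore the columns in $J$. For each $j\in J$, apply Lemma A.1(b) to $x_j+\tilde w$ and $x_j-\tilde w$, with error variables $\Delta_j^\pm$. The sum of the squares of all these variables has mean at most $C|J|/m\le C/\sqrt n$. In particular they are all below $1$ with high probability. Polarisation gives, for the unscaled column $X_j$,
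$$\langle X_j,\tilde{\mathbf w}\rangle^\circ=\sigma_j^2(\beta_j-\hat\beta_j)+\gamma_j^\top\Psi\tilde\alpha+O(\Delta_j^++\Delta_j^-).$$
By (9) and (12), the squares of these quantities sum to $O_P(n^{-1/2})$. The Woodbury identity gives
$$0\preceq Q^\circ-Q\preceq \frac Km\sum_{j\in J}Q^\circ X_jX_j^\top Q^\circ.$$
Therefore
$$0\le\frac{\tilde{\mathbf w}^\top(Q^\circ-Q)\tilde{\mathbf w}}{\operatorname{tr}Q^\circ}\le\frac K{\kappa^\circ}\sum_{j\in J}\big(\langle X_j,\tilde{\mathbf w}\rangle^\circ\big)^2=O_P(n^{-1/2}).$$
The matrix $Q^\circ-Q$ has rank at most $|J|$ and norm at most $1/\tau$, so $\kappa/\kappa^\circ=1+O(n^{-1/2})$. Also $1\le F(s')/F(s)\le s'/s$ for $s'\ge s$. Together with (14), these facts give
$$\hat f_k=F(s_k)+O_P(n^{-1/2}).$$
Choose $L_3$ so that, with probability at least $1-\delta/2$, all these errors are at most $\varepsilon$.

**Case (I): extrapolation.** The function $F$ has the form in Lemma A.2. Its measure has mass $\operatorname{Var}\tilde g$ at zero, and its other atoms are at the eigenvalues $t_l\ge\lambda_l/(2K)$ of $\Lambda$. For $P(t)=\prod_l(1-t/t_l)$,
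$$\int P^2d\varrho=\operatorname{Var}\tilde g,\qquad P(-s_k)^2\le C\prod_l\Big(1+\frac p{n\lambda_l^2}\Big).$$
Lemma A.2 and (13) now give (8).

**Case (C).** The estimator uses the covariates only through $XX^\top$. We may therefore rotate them so that $\Sigma$ is diagonal, and Lemma A.1 applies. It gives $\hat f_k=F(s_k)+O_P(n^{-1/2})$, where
$$F(s)=c(w)+\alpha^\top\big(I+\Gamma^\top(\Sigma+sI)^{-1}\Gamma\big)^{-1}\alpha=\operatorname{Var}w-\alpha^\top\Gamma^\top(\Gamma\Gamma^\top+\Sigma+sI)^{-1}\Gamma\alpha .$$
Choose $L_3$ as before. Let $(t_j,v_j)$ be the eigenpairs of $\Gamma\Gamma^\top+\Sigma$ with $t_j>0$, in decreasing order. The vector $\Gamma\alpha$ lies in the span of the $v_j$. The second expression shows that $F$ has the form in Lemma A.2, with
$$\varrho=F(0+)\,\delta_0+\sum_j\frac{(v_j^\top\Gamma\alpha)^2}{t_j}\,\delta_{t_j}.$$
The first expression gives $F(0+)\ge c(w)$ and $F(K)\le c(w)+C/\lambda_q$.

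By Weyl's inequalities, $t_l\ge\lambda_l$ for $l\le q$ and $t_j\le K$ for $j>q$. Take $P(t)=\prod_{l\le q}(1-t/t_l)$. It vanishes at $t_1,\dots,t_q$ and lies in $[0,1]$ on the rest of the support. Since $F(K)\ge\varrho(\{0\})+\frac12\varrho((0,K])$,
$$\int P^2d\varrho\le\varrho([0,K])\le2F(K)-F(0+)\le c(w)+C/\lambda_q .$$
Lemma A.2 gives (8) with the extra term. ∎

### A.4 Proof of Theorem 4.1: lower bound

We use Gaussian models without direct effects. Until the last part of the proof, $e\sim N(0,I)$.

**Random loadings.** Let $\Phi$ be a $p\times q$ standard Gaussian matrix, and put $\Gamma=\Phi\operatorname{diag}(\sqrt{\rho_l/p})$ with $\rho_l\ge2\lambda_l$. With probability $1-o(1)$, we have $\Phi^\top\Phi\succeq pI/2$ and every row of $\Phi$ has squared norm at most $4\log p$. On this event $\Gamma^\top\Gamma\succeq\operatorname{diag}(\lambda)$ and $\pi_j\le8\log p/p$. So $\Gamma$ is admissible for both classes.

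Let $\mathcal L=\{l:\lambda_l\le\sqrt{p/n}\}$ and $r=|\mathcal L|$. Then
$$\psi\le 2^qn^{-1/2}\prod_{l\in\mathcal L}\frac p{n\lambda_l^2}. \tag{15}$$

If $r=0$, fix an admissible $\Gamma$, take $a=b=0$, and let $u,\nu$ be standard normal. The data laws for $\theta=0$ and $\theta=0.1/\sqrt n$ have Kullback–Leibler divergence $0.005$, hence total variation at most $0.05$. Le Cam's two-point bound gives the rate $\psi_I$. From now on $r\ge1$, and sums and products over $l$ run over $\mathcal L$ unless shown otherwise.

**The family.** Let $\zeta,\zeta'$ be independent standard normals, independent of $h\sim N(0,I)$. For positive $c,\omega_l$ with $c+\sum_l\omega_l=1$, set
$$w=\sum_l\sqrt{\omega_l}\,h_l+\sqrt c\,\zeta,\qquad D=w+\zeta',\qquad Y=\zeta'.$$
This is model (1) with
$$u=\sqrt c\,\zeta+\zeta',\qquad\theta=\frac1{1+c},\qquad\nu=\zeta'-\theta u,\qquad b=-\theta a.$$
It satisfies Assumption 3.1. The data are equivalent to $(\mathbf w,X)$, now with $n$ rows, together with an independent vector whose law is fixed.

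**The path.** Define $f(y)=c+\sum_l\omega_l/(1+\rho_ly)$. For distinct $\rho_l$ we have the partial fractions
$$\prod_l\frac1{1+\rho_ly}=\sum_l\frac{d_l}{1+\rho_ly},\qquad
\prod_l\Big(\frac{\rho_ly}{1+\rho_ly}\Big)^2=1+\sum_l\Big(\frac{A_l}{1+\rho_ly}+\frac{B_l}{(1+\rho_ly)^2}\Big), \tag{16}$$
where
$$d_l=\prod_{l'\ne l}\frac{\rho_l}{\rho_l-\rho_{l'}},\qquad B_l=\prod_{l'\ne l}\Big(\frac{\rho_{l'}}{\rho_{l'}-\rho_l}\Big)^2 .$$
With $\Pi=\prod_l\rho_l$, these satisfy
$$\Pi^2d_l^2=\rho_l^{2r}B_l. \tag{17}$$
If any two of the $\rho_l$ differ by a factor of at least $2$, then $|d_l|,|A_l|,B_l\le C$. To see this, write $\rho y/(1+\rho y)=1-1/(1+\rho y)$ and repeatedly use
$$\frac1{(1+\rho y)(1+\rho'y)}=\frac{\rho}{\rho-\rho'}\cdot\frac1{1+\rho y}+\frac{\rho'}{\rho'-\rho}\cdot\frac1{1+\rho'y},$$
whose coefficients are at most $2$ in absolute value.

Start at $c=1/2$, $\omega_l=1/(2r)$, and $\rho_l=4^{q-l+1}\lambda_l$ for $1\le l\le q$. Keep $\rho_l$ fixed for $l\notin\mathcal L$. Evolve the remaining parameters in a time $t$ by
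$$\dot c=1,\qquad\dot\omega_l=A_l+B_l,\qquad\dot\rho_l=\eta_l\rho_l,\quad\text{where }\eta_l=B_l/\omega_l .$$
Setting $y=0$ in (16) shows that $c+\sum_l\omega_l$ stays equal to $1$.

Consider the region where $|\omega_l-1/(2r)|\le1/(4r)$ and each $\rho_l$ is within a factor $\sqrt2$ of its initial value. There the $\rho_l$ are separated by factors of at least $2$, and $\rho_l\ge2\lambda_l$. The vector field is smooth there, and is bounded by $C$ in the coordinates $(c,\omega_l,\log\rho_l)$. So the solution remains in this region for $0\le t\le t_0$, where $t_0>0$ depends only on $q$. Differentiating $f$ and using (16) gives
$$\dot f(y)=\Pi^2y^{2r}\prod_l(1+\rho_ly)^{-2}. \tag{18}$$

**The characteristic function.** Let $\mathbb P_t$ be the law of $(\mathbf w,X)$ at time $t$, averaged over $\Phi$. For $v\in\mathbb R^n$ and $T\in\mathbb R^{n\times p}$, put
$$\chi=e^{\mathrm iv^\top\mathbf w+\mathrm i\operatorname{tr}(T^\top X)},\qquad\phi_t=\mathbb E\chi,\qquad M=TT^\top/p,\qquad G_l=(I+\rho_lM)^{-1}.$$
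Integrating out column $l$ of $\Phi$ produces the factor $\exp(-\frac{\rho_l}2\mathbf h_l^\top M\mathbf h_l)$. The remaining integrals over the vectors $\mathbf h_l\in\mathbb R^n$ are Gaussian and factorise. They give
$$\log\phi_t=-\tfrac12\|T\|_F^2-\tfrac12v^\top f(M)v-\tfrac12\sum_{l=1}^q\log\det(I+\rho_lM).$$
Hence
$$\frac{\dot\phi_t}{\phi_t}=-\tfrac12v^\top\dot f(M)v-\tfrac12\sum_l\eta_l\operatorname{tr}(\rho_lMG_l). \tag{19}$$
The same integrals show that, under the complex weight $\chi/\phi_t$, the vector $\mathbf h_l$ has mean $\mathrm i\sqrt{\omega_l}\,G_lv$ and covariance $G_l$. Under this weight, moments factorise across the $\mathbf h_l$ and $E$.

**A small representative of the score.** Define
$$\xi=\sum_l\frac{d_l}{\sqrt{\omega_l}}\mathbf h_l,\qquad
\mathcal S_t=\frac{\Pi^2}2\,\xi^\top\mathcal W_{2r}\,\xi+\frac12\sum_l\eta_l\sum_{k=1}^{2r-1}\rho_l^k\operatorname{tr}\mathcal W_k .$$
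By (16), the weighted mean of $\xi$ is $\mathrm i(\prod_lG_l)v$. Its weighted covariance is $\sum_ld_l^2G_l/\omega_l$. Lemma A.3, (17) and (18) therefore give
$$\frac{\mathbb E[\mathcal S_t\chi]}{\phi_t}=-\tfrac12v^\top\dot f(M)v+\tfrac12\sum_l\eta_l\operatorname{tr}\Big((\rho_lM)^{2r}G_l+\sum_{k=1}^{2r-1}(-\rho_lM)^k\Big).$$
Since
$$\frac{y^{2r}}{1+y}+\sum_{k=1}^{2r-1}(-y)^k=-\frac y{1+y},$$
this equals (19). Thus $\mathbb E[\mathcal S_t\chi]=\dot\phi_t$ for all $(v,T)$.

Integrate over $t$. A finite signed measure is determined by its Fourier transform, so for every measurable set $\mathcal A$,
$$\mathbb P_{t_1}(\mathcal A)-\mathbb P_0(\mathcal A)=\int_0^{t_1}\mathbb E_t\big[\mathcal S_t\,1\{(\mathbf w,X)\in\mathcal A\}\big]\,dt. \tag{20}$$

Under the actual law, $\xi$ is independent of $E$ and has i.i.d. centred Gaussian coordinates of bounded variance. Hence
$$\mathbb E(\xi^\top\mathcal W_{2r}\xi)^2\le C\,\mathbb E\big[(\operatorname{tr}\mathcal W_{2r})^2+\|\mathcal W_{2r}\|_F^2\big]\le Cn(n/p)^{2r}.$$
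For $l\in\mathcal L$ we have $\rho_l\le C\sqrt{p/n}$, so each trace term of $\mathcal S_t$ has bounded $L^2$ norm. By (15),
$$\|\mathcal S_t\|_{L^2}\le C\big(1+\sqrt n\,\Pi^2(n/p)^r\big)\le C(1+1/\psi).$$

**Conclusion for white noise.** Take $t_1=\psi_I/C'$ with $C'$ large enough that $t_1\le t_0$ and, by (20), $\mathrm{TV}(\mathbb P_0,\mathbb P_{t_1})\le0.1$. The two values of $\theta=1/(1+c)$ differ by at least $t_1/4$.

Any estimator therefore errs by at least $t_1/8$, with probability at least $0.45$, under one of the two mixtures. Inadmissible loadings have probability $o(1)$. So some admissible model has error probability at least $1/3$. This proves the lower bound $\psi_I$ for both classes.

**The extra term in case (C).** Let $\Gamma$ have columns $\sqrt{\lambda_l}\,v_l$ with the $v_l$ orthonormal, and let $\Sigma=2I$. Define $(D,Y)$ as above from $w=\sqrt\omega\,h_q+\sqrt{1-\omega}\,\zeta$, with $\omega=1/2$. Obtain a second model by the replacements
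$$\lambda_q\to\lambda_q+1,\qquad\Sigma\to2I-v_qv_q^\top,\qquad\omega\to\frac{\lambda_q}{2(\lambda_q+1)}.$$
Both models belong to $\mathcal P_C(\lambda)$. They give the same Gaussian law to $(D,Y,x)$, but their values of $\theta$ differ by at least $1/(8(\lambda_q+1))$. The larger of this lower bound and the previous one is of order $\psi_C$. ∎

### A.5 Proof of Lemma A.1

Write $\Gamma=VS$, where $V$ has $q$ orthonormal columns and $S$ is invertible. Put $N=EV$. Then
$$XX^\top=EE^\top-NN^\top+(HS^\top+N)(HS^\top+N)^\top. \tag{21}$$

**Part (a).** For a unit vector $v\in\mathbb R^m$, the vector $E^\top v$ has independent sub-Gaussian coordinates, and $\mathbb E\|E^\top v\|^2=m\mu$. Apply (6) with $t$ a large multiple of $\sqrt{mp}$, and take a union bound over a $1/4$-net of size $9^m$. For large enough $C_0$, the event
$$\mathcal E=\{\|EE^\top/m-\mu I\|\le C_0\tau\}$$
has probability at least $1-2e^{-m}$. Again by (6), $\|N\|_F^2\le C_0m$ with probability at least $1-e^{-m}$. Let $\mathcal G$ be the intersection of these two events, and work on $\mathcal G$.

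The lower bound on $\lambda_{\min}$ follows from (21). The upper bound follows by testing with a unit vector orthogonal to the columns of $H$.

Define
$$R=(EE^\top/m+zI)^{-1},\qquad R_\perp=\big((EE^\top-NN^\top)/m+zI\big)^{-1},\qquad\kappa_0=m/\operatorname{tr}R.$$
Then $0\prec Q,R\preceq R_\perp\preceq I/(2C_0\tau)$, and $|\kappa_0-\mu-z|\le C_0\tau$. Both $R_\perp-Q$ and $R_\perp-R$ have rank at most $q$. So the three traces agree up to factors $1+O(1/m)$, which gives the bound on $\kappa$.

By (21), the Woodbury identity can be written in the variational form
$$\mathbf w^\top Q\mathbf w=\min_{v\in\mathbb R^q}\Big\{\big\|R_\perp^{1/2}(\mathbf w-HS^\top v-Nv)\big\|^2+m\|v\|^2\Big\}. \tag{22}$$
For $\mathbf w=H\alpha$, choose $v=S^{-\top}\alpha$. The objective is then at most $2m\|v\|^2=2m\,\alpha^\top(\Gamma^\top\Gamma)^{-1}\alpha$. This proves (a).

**Part (b): the noise term.** On $\mathcal E$, put
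$$U=E^\top RE/m-\Sigma(\Sigma+\kappa_0I)^{-1},$$
and put $U=0$ otherwise. We claim that $\mathbb EU_{jk}^2\le C/m$ for all $j,k$.

Let $\mathcal E_j$ and $R_j$ be the analogues of $\mathcal E$ and $R$ with column $j$ deleted. They do not depend on $E_j$, and $0\prec R_j\preceq I$ on $\mathcal E_j$. On $\mathcal E$ we have $|U_{jk}|\le1+\|E_j\|\|E_k\|/m$, which has bounded fourth moment. So $\mathcal E\setminus\mathcal E_j$ contributes $O(e^{-m/2})$ to $\mathbb EU_{jk}^2$.

On $\mathcal E\cap\mathcal E_j$, the Sherman–Morrison formula gives
$$\frac{E_j^\top RE_k}m=\frac{E_j^\top R_jE_k/m}{1+E_j^\top R_jE_j/m}.$$
For $k\ne j$, the numerator has second moment $O(1/m)$ on $\mathcal E_j$, and the denominator is at least $1$. For $k=j$, (7) shows that the numerator is within $O(m^{-1/2})$ in $L^2$ of $\sigma_j^2\operatorname{tr}R_j/m$, where $\sigma_j^2=\Sigma_{jj}$. Moreover $|\operatorname{tr}R_j-\operatorname{tr}R|\le1$, and $y/(1+y)$ is $1$-Lipschitz on $[0,\infty)$. This proves the claim.

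Changing the sign of a column of $E$ preserves its law and leaves $R$ and $\mathcal E$ unchanged. Hence the entries $U_{jk}$ with $j<k$ are orthogonal in $L^2$. For unit vectors $v,v'$, the off-diagonal part of $v^\top Uv'$ thus has second moment $O(1/m)$. So does the diagonal part, since $\sum_j|v_jv_j'|\le1$. Therefore $\mathbb E\|V^\top UV\|^2\le C/m$.

Put $\Omega=V^\top(\Sigma+\kappa_0I)^{-1}V$. On $\mathcal G$, the Woodbury identity gives
$$(I+N^\top R_\perp N/m)^{-1}=I-N^\top RN/m=\kappa_0\Omega-V^\top UV .$$
Both $I+N^\top R_\perp N/m$ and $(\kappa_0\Omega)^{-1}$ have bounded norm. Hence
$$\big\|I+N^\top R_\perp N/m-(\kappa_0\Omega)^{-1}\big\|\le C\|V^\top UV\|. \tag{23}$$

**Part (b): conclusion.** Let $\bar H=[H,\ \mathbf g/\sqrt{\operatorname{Var}g}]$, omitting the last column if $\operatorname{Var}g=0$. Its rows are i.i.d., centred and isotropic, and it is independent of $E$. Condition on $E$ in $\mathcal G$. By (7) and a direct variance calculation, the matrices
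$$\frac{\bar H^\top R_\perp\bar H}{\operatorname{tr}R}-I\qquad\text{and}\qquad\frac{\bar H^\top R_\perp N}{\operatorname{tr}R}$$
have mean squared norm $O(1/m)$. Let $\Delta_0$ be the sum of their norms, $\|V^\top UV\|$ and $1/m$.

Put $y=(\alpha-S^\top v,\ \sqrt{\operatorname{Var}g})$. The objective in (22), divided by $\operatorname{tr}R$, is
$$y^\top\frac{\bar H^\top R_\perp\bar H}{\operatorname{tr}R}y-2y^\top\frac{\bar H^\top R_\perp N}{\operatorname{tr}R}v+\kappa_0v^\top\Big(I+\frac{N^\top R_\perp N}m\Big)v .$$
Since $\Omega^{-1}\succeq\kappa_0I\succeq I$, (23) shows that this is within a factor $1\pm C\Delta_0$ of $\|y\|^2+v^\top\Omega^{-1}v$, simultaneously for all $v$. This comparison does not depend on the size of $S$.

The minima over $v$ are therefore within the same factor. The minimum of the second expression is
$$\operatorname{Var}g+\alpha^\top(I+S^\top\Omega S)^{-1}\alpha,$$
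which is $f(w)$ with $\kappa_0$ in place of $\kappa$. Replacing $\kappa_0$ by $\kappa$, and $\operatorname{tr}R$ by $\operatorname{tr}Q$, costs factors $1+O(1/m)$. Take $\Delta=\min\{1,C\Delta_0\}$ on $\mathcal G$, and $\Delta=1$ elsewhere. ∎

### A.6 Proof of Lemma A.2

Since $\deg P^2<2q+1$, partial fractions give
$$\frac{P(t)^2}{\prod_k(1+t/s_k)}=\sum_k\frac{\ell_kP(-s_k)^2}{1+t/s_k}.$$
On $[0,\infty)$, the left side lies between $1\{t=0\}$ and $P(t)^2$. Integrating against $\varrho$ gives
$$\varrho(\{0\})\le\sum_k\ell_kF(s_k)P(-s_k)^2\le\int P^2d\varrho .$$
For each $k$, the quantity $\ell_k\hat f_k+\varepsilon|\ell_k|-\ell_kF(s_k)$ lies in $[0,2\varepsilon|\ell_k|]$. Both claims follow. ∎

### A.7 Proof of Lemma A.3

For a standard normal $Z$, we have $\mathbb E[\mathrm{He}_d(Z)e^{\mathrm itZ}]=(\mathrm it)^de^{-t^2/2}$. Applying this to each entry of $E$ gives the first identity.

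An entry of $(EE^\top)^k$ is a sum over $n^{k-1}p^k$ walks of length $2k$ in the complete bipartite graph. The trace is a sum over $n^kp^k$ such walks. In either sum, let $N_{\mathbf d}$ be the number of walks that produce the monomial with exponent array $\mathbf d$.

A walk is determined by its ordered list of edges, so $N_{\mathbf d}\le(2k)!/\mathbf d!$. By the orthogonality of Hermite polynomials, the second moment after the replacement is
$$\sum_{\mathbf d}\mathbf d!\,N_{\mathbf d}^2\le(2k)!\sum_{\mathbf d}N_{\mathbf d}.$$
Dividing by $p^{2k}$ gives the bound on the trace. Dividing by $p^{2k}$ and summing over the $n^2$ entries gives the bound on the Frobenius norm. ∎
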